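# The Width of Neural Finite-State Machines: A Superlinear Lower Bound for Linearly Readable States

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic finite automaton (DFA) with $n$ states and $k$ symbols can be unrolled into a neural network in which each step is one hidden layer, followed by an affine map that returns the one-hot vector of the next state. We ask whether a bounded number of hidden neurons per state always suffices. It does not: some automata with $O(n\sqrt{\log n})$ symbols require width $\Omega(n\sqrt{\log n/\log\log n})$. The bound allows arbitrary real weights and any piecewise polynomial activation. The worst-case width is superlinear whenever $k/n\to\infty$, whereas width $O(n)$ suffices when $k\le n^{1/2-\varepsilon}$. The lower bound extends to linear probes for Myhill–Nerode classes and to Elman language models. It exceeds what rank arguments and parameter counting can give.

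## 1 Introduction

Neural networks simulate finite automata by turning transitions into layers. In Dhayalkar's construction [3, Lemma 1], one step receives the concatenated one-hot vectors of a state and a symbol. A hidden layer of $nk$ ReLUs identifies the pair, and a linear layer outputs the one-hot vector of the next state. Every function of the state can then be read linearly from the hidden layer, including acceptance, any embedding of the states, and any assignment of next-symbol logits.

How wide must this layer be? The outputs force width $n-1$ when all states occur. Counting cannot improve the order of that bound, since there are only $n^{nk}$ transition tables and a layer of width $n$ already has $nk$ input weights. Moreover, a single ReLU on each output would make width $2n$ sufficient for every alphabet. One might therefore expect linear width to suffice.

We show that it does not. Our contributions are:

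- A lower bound of $\Omega(\min\{k,\ n\sqrt{\log n/\log\log n}\})$ neurons for all $k\ge n$.
- Superlinear bounds for linearly readable Myhill–Nerode classes, however the past input is encoded, and for Elman language models.
- A construction of width $O(n)$ for $k\le n^{1/2-\varepsilon}$, which shows that any superlinear bound needs a polynomially large alphabet.

## 2 Related Work

**Automata in Neural Networks:** Using one neuron per state–symbol pair goes back to Minsky [9]; see also [3, 8]. For a fixed alphabet, distributed state codes allow sublinearly many threshold neurons [1, 4, 5]. The one-hot state cannot be read linearly from such codes, because their dimension is too small.

**Recurrent Language Models:** The closest lower bounds are those of Svete and Cotterell [13], who obtain $\Omega(n)$ from the rank of the output matrix. They also state a bound of $\Omega(nk)$. That statement cannot hold with the unrestricted input weights allowed here, since width $n^2$ suffices for every alphabet (Section 4.1). We know of no earlier superlinear bound for this model.

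**Codes with Local Recovery:** Our construction uses disjoint recovering sets formed from lines, a standard device for batch codes [6, 10, 11]. The explicit three-dimensional code of [10] has constant rate and serves on the order of $n^{1/3}$ requests. We reach $n^{1/2-\varepsilon}$ because an automaton presents only $n$ batches. Our lower bound borrows from Katz and Trevisan [7] the idea that a small random set of code coordinates cannot determine much of the message.

**Probabilistic and Algebraic Tools:** Lemma 1 is a variant of Talagrand's inequalities on the discrete cube and uses his induction [14]. Lemma 3 rests on the zero-pattern bound of Rónyai, Babai and Ganapathy [12]. Counting objects by planting them in a random set is familiar from work on sunflowers [2].

**Summary:** Earlier arguments account for the $n$ dimensions needed to display a state. We show that producing the display in one layer costs an additional unbounded factor.

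## 3 Theoretical Framework

### 3.1 Preliminaries: Transition Modules

Let $Q=[n]$, $\Sigma=[k]$ and $\delta:Q\times\Sigma\to Q$. Write $e_r\in\mathbb R^n$ for the one-hot vector of $r$. A *transition module of width $H$* is an identity

$$
e_{\delta(q,a)}=v_0+\sum_{\ell=1}^H\varphi_{\ell,a}(\alpha_\ell(q))\,v_\ell
\qquad(q\in Q,\ a\in\Sigma),
\tag{1}
$$

with arbitrary $\alpha_\ell(q)\in\mathbb R$ and $v_\ell\in\mathbb R^n$.

A hidden layer with activation $\sigma$ on concatenated one-hot inputs is the case $\varphi_{\ell,a}(z)=\sigma(z+\beta_\ell(a))$. More generally, a module has *order $D$* if, for each $\varphi_{\ell,a}$, the real line splits into at most $D$ intervals on each of which it is a polynomial of degree less than $D$. ReLU and threshold modules have order 2, even with symbol-dependent multiplicative gates.

Throughout, $D$ is fixed and $n\to\infty$. Asymptotic estimates may depend on $D$ but are uniform over modules. A *$p$-random subset* includes each element independently with probability $p$.

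**The hard automata.** Put $m=\lfloor\sqrt n\rfloor$ and fix disjoint blocks $R_1,\dots,R_m\subseteq Q$ of size $m$. Assign symbol $a$ to the block $b(a)\equiv a\pmod m$. In the *random block automaton*, the values $\delta(q,a)$ are independent and uniform in $R_{b(a)}$.

**Cells and atoms.** A *cell* is a matrix $e_q\otimes e_r$ with $r$ in some block; $r$ is its *target*. Neuron $\ell$ has $Dn$ *atoms* $u_{\ell,j,i}\otimes v_\ell$, where

$$
u_{\ell,j,i}(q)=\alpha_\ell(q)^i\;\mathbb I[\alpha_\ell(q)\ge\alpha_\ell(j)]
\qquad(j\in Q,\ 0\le i<D).
\tag{2}
$$

Cells and atoms are labelled, so equal matrices with different labels count as different elements. The span of a set $Z$ of them is denoted $\langle Z\rangle$.

### 3.2 Theorem 1: Superlinear Width Is Necessary

*For every $D$ there is $c>0$ such that the following holds for $k\ge n$. With probability $1-o(1)$, every transition module of order $D$ for the random block automaton has width at least*

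$$
c\,\min\left\{k,\ n\sqrt{\frac{\ln n}{\ln\ln n}}\right\}.
$$

(Proof in Appendix A.1.)

Each symbol sends about $\sqrt n$ unrelated states to each target in its block. A few neurons dedicated to a target cannot describe that set of states. Neurons must therefore be shared among targets, and their unwanted contributions must cancel exactly. The next three lemmas limit such cancellation.

### 3.3 Lemma 1: Completion of Increasing Events

*Let $\mathcal F$ be a nonempty family of subsets of a finite set, closed under taking supersets. Let $\mu$ be the probability that a $p$-random subset belongs to $\mathcal F$, and put $d(Z)=\min\{|A|:Z\cup A\in\mathcal F\}$. If $p>0$, $1\le L\le1/p$ and $Z$ is $pL$-random, then*

$$
\mathbb E\,L^{d(Z)}\le1/\mu.
$$

(Proof in Appendix A.2.)

Suppose a sparse sample has even a small chance of spanning a given cell. The lemma says that a denser sample usually spans it once a few elements are added.

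### 3.4 Lemma 2: Scarcity of Linear Relations

*Let $L=\exp\sqrt{\ln n\,\ln\ln n}$ and $p=L^{-2}$. For the atoms of any $H\le n\sqrt{\ln n}$ neurons, there are a set $X$ of $o(n^2)$ cells and sets $U_1,\dots,U_m$ of at most $mL$ neurons each, with the following property.*

*Let $\Omega_b$ consist of the atoms of neurons outside $U_b$ and the cells outside $X$ with target in $R_b$. If $Z$ is a $p$-random subset of $\Omega_b$, then every cell $\omega\in\Omega_b$ satisfies*

$$
\Pr[\omega\in\langle Z\setminus\{\omega\}\rangle]<1/m.
$$

(Proof in Appendix A.3.)

This is the main step. All atoms of a neuron share one output direction, so quotienting the output space by that direction removes them all at once. If many cells were easy to span, a random quotient would leave too many independent sparse vectors in a small subspace.

### 3.5 Lemma 3: Boolean Vectors in Parametrized Subspaces

*Let $A(\theta)$ have at most $M\ge2$ rows and columns, with entries that are real polynomials of degree at most $D$ in $\theta\in\mathbb R^P$. Let $N(\theta)$ be the projection of $\ker A(\theta)$ onto a fixed set of coordinates. Then at most $2^\nu M^{O(P)}$ vectors with entries in $\{0,1\}$ belong to some $N(\theta)$ of dimension at most $\nu$.*

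(Proof in Appendix A.4.)

The lemma handles unlimited precision. Weights shared by all symbols cost $O(\log M)$ bits each, while each remaining degree of freedom costs one bit.

### 3.6 Corollary 1.1: Linear Probes for Myhill–Nerode Classes

*There is a regular language with $n$ Myhill–Nerode classes and $O(n\sqrt{\log n})$ symbols with the following property. Fix $t\ge2$ and consider a ReLU or threshold layer*

$$
h(a_1\cdots a_t)=\sigma\big(z(a_1\cdots a_{t-1})+\beta(a_t)\big)\in\mathbb R^H,
$$

*where $z$ and $\beta$ are arbitrary functions. If one affine map sends $h(w)$ to the one-hot class of $w$ for all words of length $t$, then $H=\Omega(n\sqrt{\log n/\log\log n})$.*

(Proof in Appendix A.5.)

The cost therefore does not come from one-hot inputs. It persists with untied weights, with many hidden vectors per state, and with unlimited computation on the earlier symbols.

### 3.7 Corollary 1.2: Hidden Size of Recurrent Language Models

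*There is a deterministic probabilistic automaton with $n$ states, $O(n\sqrt{\log n})$ symbols and full support such that every ReLU or threshold Elman network with an affine-softmax output that defines the same distribution has hidden size $\Omega(n\sqrt{\log n/\log\log n})$.*

(Proof in Appendix A.6.)

No internal representation is prescribed here. The matrix of next-symbol log-probabilities has rank at most $n$, so its rank underestimates the necessary hidden size by an unbounded factor.

### 3.8 Theorem 2: Linear Width for Small Alphabets

*Fix $0<\varepsilon<1/2$. Every DFA with $k\le n^{1/2-\varepsilon}$ has ReLU and threshold transition modules of width $O_\varepsilon(n)$.*

(Proof in Appendix A.7.)

Together with the rank bound, this gives worst-case width $\Theta_\varepsilon(n)$ in this range. The lookup construction uses $nk$.

## 4 Examples

We report no experiments, since training cannot certify a lower bound. Three exact constructions show the role of the hypotheses. Below, $x$ denotes the one-hot input state.

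### 4.1 The Role of the Alphabet

For each pair $(q,r)$, take the neuron $\operatorname{ReLU}(x_q+\mathbb I[\delta(q,a)=r]-1)$ with output vector $e_r$. This gives width $n^2$. No lower bound can therefore grow indefinitely with $k$ at fixed $n$.

### 4.2 The Role of Merging Transitions

For an integer $z$,

$$
\mathbb I[z=0]=\operatorname{ReLU}(z+1)-2\operatorname{ReLU}(z)+\operatorname{ReLU}(z-1)
=\mathbb I[z+1>0]-\mathbb I[z>0].
\tag{3}
$$

If every symbol permutes the states, output $r$ only has to test whether $q$ equals the unique preimage of $r$ under $a$. By (3), $3n$ ReLUs suffice. Hard automata must therefore merge states.

### 4.3 The Role of the Affine Readout

Take the $2n$ neurons $\operatorname{ReLU}(\delta(q,a)^i-n^2(1-x_q))$, for $q\in Q$ and $i\in\{1,2\}$. Summing over $q$ gives $r$ and $r^2$, where $r$ is the next state. The scores $1-(r-r')^2$, for $r'\in Q$, are thus affine in the hidden layer, and applying ReLU to them gives $e_r$.

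So width $2n$ always makes the next state linearly *separable*. Theorem 1 shows that making it linearly *readable* costs asymptotically more.

## 5 Conclusion

The transition layer of an unrolled automaton can be compressed to a bounded number of neurons per state when $k\le n^{1/2-\varepsilon}$. Once $k/n\to\infty$, this is impossible in general, whatever the weights. The same obstruction applies to exact linear probes and to recurrent language models.

## 6 Limitations

We do not determine the optimal width for large alphabets, or where between $n^{1/2-\varepsilon}$ and $\omega(n)$ symbols linear width first fails. The hard automata are random rather than explicit. The lower bound concerns exact affine readout after one nonlinear layer has seen the current symbol. It does not cover approximation or activations such as $\tanh$.

## References

1. N. Alon, A. K. Dewdney, T. J. Ott. Efficient simulation of finite automata by neural nets. *J. ACM* 38, 1991.
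2. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.
3. S. R. Dhayalkar. Neural networks as universal finite-state machines: A constructive deterministic finite automaton theory. arXiv:2505.11694, 2025.
4. B. G. Horne, D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks* 9, 1996.
5. P. Indyk. Optimal simulation of automata by neural nets. *STACS*, 1995.
6. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. *STOC*, 2004.
7. J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
8. W. Merrill. Sequential neural networks as automata. arXiv:1906.01615, 2019.
9. M. Minsky. *Neural Nets and the Brain Model Problem*. PhD thesis, Princeton, 1954.
10. N. Polyanskii, I. Vorobyev. Constructions of batch codes via finite geometry. arXiv:1901.06741, 2019.
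11. A. S. Rawat, Z. Song, A. G. Dimakis, A. Gál. Batch codes through dense graphs without short cycles. *IEEE Trans. Inform. Theory* 62, 2016.
12. L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.
13. A. Svete, R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161, 2023.
14. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

## A Appendix

### A.1 Proof of Theorem 1: Superlinear Width Is Necessary

We use Lemmas 2 and 3, which are proved independently below. Put $\lambda=\ln n$ and take $L,p$ from Lemma 2. By discarding symbols we may assume $n\le k\le n^2$.

Absorb $v_0$ into one constant neuron and pad with zero neurons. It then suffices to show that, for small $c$, only an $o(1)$ fraction of the $m^{nk}$ block tables have a module with $v_0=0$ and width

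$$
H=\left\lfloor c\min\{k,\ n\sqrt{\lambda/\ln\lambda}\}\right\rfloor+1.
$$

Call these tables *representable*. For each, fix one module and sets $X,U_1,\dots,U_m$ supplied by Lemma 2. We have $|X|\le\eta n^2$ for a common $\eta=o(1)$.

**Witnesses.** The matrix $(\varphi_{\ell,a}(\alpha_\ell(q)))_q\otimes v_\ell$ is a combination of at most $D^2$ atoms of neuron $\ell$. To see this, list from left to right the pieces that contain a value of $\alpha_\ell$. At the smallest such value in each piece, switch on the difference between its polynomial and the preceding one, starting from the zero polynomial.

By (1), the transition matrix

$$
M_a=\sum_q e_q\otimes e_{\delta(q,a)}
$$

is therefore both a sum of $n$ cells and a combination of at most $D^2$ atoms per neuron. Let $G_a$ be the set of these cells and atoms, so that $|G_a|\le n+D^2H$.

**Typical tables.** Call a table *typical* if, for every set $X'$ of at most $\eta n^2$ cells, at most $nk/2$ pairs $(q,a)$ satisfy $e_q\otimes e_{\delta(q,a)}\in X'$.

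Each block has at most $2k/m$ symbols. For fixed $X'$, the number of such pairs is thus a sum of independent indicators with mean at most $2k|X'|/m^2\le3\eta nk$. By the Chernoff and union bounds, a table is atypical with probability at most

$$
2^{n^2}(6e\eta)^{nk/2}=o(1).
$$

**Types.** The *type* of a representable table records $X$, the sets $U_b$, and the weak order on $Q$ induced by each $\alpha_\ell$. There are at most

$$
n^{nH}2^{n^2+mH}=\exp(O(nH\lambda+n^2))
$$

types. Fix one, and let $\mathcal T$ be the set of typical representable tables of that type. The type fixes the indicators in (2). Each atom then has entries that are polynomials of degree at most $D$ in $\theta=(\alpha,v)\in\mathbb R^{2nH}$.

**Sampling.** For each symbol $a$, with $b=b(a)$, form a random set $Z_a$ by including

- each element of $\Omega_b$ with probability $p$;
- each cell of $X$ with target in $R_b$ with probability $1/m$;
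- each atom of a neuron in $U_b$ with probability $1/n$.

All choices are independent, and their distribution depends only on the type. Define

$$
N_a(\theta)=\langle\text{cells of }Z_a\rangle\cap\langle\text{atoms of }Z_a\rangle,
\qquad N(\theta)=\bigoplus_aN_a(\theta).
$$

Put $\nu=2k(4n+D^2H)$. Say that a table is *captured* if $(M_a)_a\in N(\theta)$ for some $\theta$ with $\dim N(\theta)\le\nu$.

**Few tables are captured.** Membership of $(y_a)_a$ in $N(\theta)$ says that each $y_a$ vanishes outside the sampled cells and is a combination of the sampled atoms. Treating the coefficients as extra unknowns gives a homogeneous linear system with at most $n^5$ equations and unknowns. By Lemma 3, every outcome of the sampling captures at most

$$
2^\nu\exp(O(nH\lambda))
\tag{4}
$$

tables.

**Each table is captured fairly often.** Fix a table in $\mathcal T$ and its own parameters $\theta$. Let $\mathcal E$ be the event that $G_a\subseteq Z_a$ for every $a$. By typicality and $|U_b|\le mL$,

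$$
\Pr[\mathcal E]\ge p^{(n+D^2H)k}\;m^{-nk/2}\;n^{-D^2mLk}.
\tag{5}
$$

On $\mathcal E$ we have $(M_a)_a\in N(\theta)$. Conditioned on $\mathcal E$, the set $Z_a$ is distributed as $G_a\cup Z'_a$, where $Z'_a$ is an unconditioned sample.

First form the intersection that defines $N_a(\theta)$ using only $Z'_a\cap\Omega_b$. Any cell in the support of a vector of this intersection is spanned by the other elements of $Z'_a\cap\Omega_b$. The dimension is at most the number of such cells. By Lemma 2, that number has expectation at most $nm/m=n$.

Each further element raises the dimension by at most one. The further elements lie in $G_a$ or in $Z'_a\setminus\Omega_b$, and

$$
\mathbb E|Z'_a\setminus\Omega_b|\le n+DmL\le2n.
$$

Hence $\mathbb E[\dim N(\theta)\mid\mathcal E]\le k(4n+D^2H)=\nu/2$. By Markov's inequality, the table is captured with probability at least $\Pr[\mathcal E]/2$.

**Comparison.** The expected number of captured tables in $\mathcal T$ is at most (4), and at least $|\mathcal T|/2$ times the right side of (5). Sum over types, using $mL\lambda=o(n)$ and $n\le k$. The number of typical representable tables is at most

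$$
m^{nk/2}\exp\Big(O\big((n+H)k\ln L+nH\lambda\big)\Big).
$$

Since $\ln L=\sqrt{\lambda\ln\lambda}$, the expression inside the exponential is at most $(Cc+o(1))nk\lambda$, where $C$ depends only on $D$. Also $\ln m=(1/2-o(1))\lambda$. For small $c$ the count is therefore at most $m^{3nk/4}$, which is an $o(1)$ fraction of all block tables. ∎

### A.2 Proof of Lemma 1: Completion of Increasing Events

We induct on the size of the ground set; the empty case is immediate. Fix an element. Let $\mathcal F_0\subseteq\mathcal F_1$ be the sections of $\mathcal F$ in which it is absent and present. Write $\mu_0\le\mu_1$ for their measures and $d_0,d_1$ for their distance functions. Put $x=\mu_0/\mu_1$, so that $\mu=\mu_1(p+(1-p)x)$.

If the element is sampled, then $d=d_1$. Otherwise $d\le\min\{d_0,1+d_1\}$. With $1/0=\infty$, the induction hypothesis gives

$$
\mu\,\mathbb E L^d\le\big(p+(1-p)x\big)\big(pL+(1-pL)\min\{1/x,L\}\big).
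$$

The right side is nondecreasing on $[0,1/L]$ and convex on $[1/L,1]$. Its value is $1-p^2(L-1)^2$ at $x=1/L$ and $1$ at $x=1$. It is therefore at most $1$. ∎

### A.3 Proof of Lemma 2: Scarcity of Linear Relations

Put

$$
\lambda=\ln n,\qquad K=\left\lceil\frac{\ln(2m)}{\ln L}\right\rceil,\qquad
\rho=\frac1\lambda,\qquad\gamma=\frac1{4(K+1)}.
$$

Then $K=(1/2+o(1))\sqrt{\lambda/\ln\lambda}$, $\rho^{-K}=L^{1/2+o(1)}$ and $\lambda=L^{o(1)}$.

**A random quotient.** Let $J$ be a $\rho$-random set of neurons, and let $V_J=\operatorname{span}\{v_\ell:\ell\in J\}$. For each possible $J$, fix $S_J\subseteq Q$ such that the vectors $e_r$, $r\in S_J$, form a basis of $\mathbb R^n/V_J$. Since $|S_J|\ge n-|J|$,

$$
\sum_r\Pr[r\notin S_J]\le\rho H.
$$

Call $r$ *reliable* if $\Pr[r\notin S_J]\le\gamma$. At most $\rho H/\gamma=O(n/\sqrt{\ln\lambda})=o(n)$ states are unreliable.

**The sets $U_b$.** For reliable $r$, call a set $B$ of at most $K$ neurons *harmful* if

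$$
\Pr[r\notin S_J\mid B\subseteq J]>2\gamma.
$$

Harmful sets are nonempty. Suppose $B_1,\dots,B_s$ are harmful and pairwise disjoint, and put

$$
Y=\frac1s\sum_i\rho^{-|B_i|}\,\mathbb I[B_i\subseteq J].
$$

Then $\mathbb EY=1$, and independence gives $\operatorname{Var}Y\le\rho^{-K}/s$. By Cauchy–Schwarz,

$$
\gamma<\mathbb E\big[(Y-1)\,\mathbb I[r\notin S_J]\big]\le\sqrt{\rho^{-K}/s}.
$$

The union of a maximal disjoint family of harmful sets thus has at most $K\rho^{-K}\gamma^{-2}\le L$ neurons, and it meets every harmful set. Let $U_b$ be the union of these sets over all reliable $r\in R_b$. Then $|U_b|\le mL$.

Let $B$ be any set of at most $K$ neurons outside $U_b$, and let $T\subseteq R_b$ consist of at most $K+1$ reliable states. Then $B$ is not harmful for any state of $T$, so

$$
\Pr[B\subseteq J,\ T\subseteq S_J]\ge\rho^K\big(1-2\gamma(K+1)\big)=\rho^K/2.
\tag{6}
$$

**Easy cells.** Let $\Omega'_b$ consist of the atoms of neurons outside $U_b$ and the cells with a reliable target in $R_b$. Call a cell $\omega\in\Omega'_b$ *easy* if a $p$-random $Z\subseteq\Omega'_b$ satisfies $\omega\in\langle Z\setminus\{\omega\}\rangle$ with probability at least $1/m$. We show that there are $o(n^2)$ easy cells over all blocks.

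Let $Z^*$ be a $(1/L)$-random subset of all cells and atoms, independent of $J$. Let $W$ be the image of $\langle Z^*\rangle$ in $\mathbb R^n\otimes(\mathbb R^n/V_J)$. On this space, use coordinates in the basis $e_q\otimes e_r$ with $q\in Q$ and $r\in S_J$.

Call a coordinate *exposed* if it lies in the support of a vector of $W$ with at most $K+1$ nonzero coordinates. The span of these sparse vectors has a basis consisting of at most $\dim W$ of them. The supports of the basis vectors cover every exposed coordinate. Consequently,

$$
\#\{\text{exposed coordinates}\}\le(K+1)|Z^*|.
\tag{7}
$$

Fix an easy cell $\omega\in\Omega'_b$. Apply Lemma 1 to the event in its definition, noting that $pL=1/L$. By Markov's inequality, with probability at least $1-mL^{-K}\ge1/2$ there is a set $A\subseteq\Omega'_b\setminus\{\omega\}$ with

$$
|A|\le K,\qquad \omega\in\langle Z^*\cup A\rangle.
$$

Choose $A$ as a function of $Z^*$ alone. Let $B$ be the set of neurons with an atom in $A$. Let $T$ consist of the targets of $\omega$ and of the cells in $A$.

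By (6), with conditional probability at least $\rho^K/2$ we have $B\subseteq J$ and $T\subseteq S_J$. In that case the atoms of $A$ vanish in the quotient, while $\omega$ and the cells of $A$ are distinct basis vectors. Thus $W$ contains $\omega$ minus a combination of at most $K$ other basis vectors, and $\omega$ is exposed.

Every easy cell is therefore exposed with probability at least $\rho^K/4$. Taking expectations in (7),

$$
\#\{\text{easy cells}\}\le4\rho^{-K}(K+1)\,\frac{DHn+n^2}{L}\le n^2L^{-1/2+o(1)}.
$$

Let $X$ consist of the easy cells and the cells with an unreliable target. Then $|X|=o(n^2)$. Since $\Omega_b\subseteq\Omega'_b$ and $\Omega_b$ contains no easy cell, the lemma follows. ∎

### A.4 Proof of Lemma 3: Boolean Vectors in Parametrized Subspaces

The theorem of [12] states that $s$ polynomials of degree at most $d$ in $P$ variables have at most $\binom{sd+P}{P}\le(sd+1)^P$ patterns of vanishing and nonvanishing.

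The rank of a real matrix is the largest $j$ for which the sum of squares of its $j\times j$ minors is nonzero. Solvability of a linear system is decided by two ranks. Consider a fixed list of at most $M$ systems in at most $M$ unknowns, with coefficients of degree at most $D$ in $\theta$. Which of them are solvable is determined by the vanishing of $O(M^2)$ polynomials of degree $O(M)$. As $\theta$ varies, there are thus only $M^{O(P)}$ possibilities.

Call coordinate $i$ *free* if some $y\in N(\theta)$ has $y_1=\dots=y_{i-1}=0$ and $y_i=1$. There are exactly $\dim N(\theta)$ free coordinates, and their values determine a vector of $N(\theta)$. Freeness is a solvability condition, so the set $I$ of free coordinates has $M^{O(P)}$ possibilities.

Fix $I$ with $|I|\le\nu$, and fix one of the at most $2^\nu$ Boolean assignments $x_I$. Suppose $N(\theta)$ has free set $I$ and contains a Boolean vector $x$ extending $x_I$. Then $x_i=0$ exactly when the system

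$$
y\in N(\theta),\qquad y_I=x_I,\qquad y_i=0
$$

is solvable. This leaves $M^{O(P)}$ possibilities for $x$. Multiplying the three counts proves the lemma. ∎

### A.5 Proof of Corollary 1.1: Linear Probes for Myhill–Nerode Classes

Take a table satisfying Theorem 1 with $D=2$ and $k=\lceil n\sqrt{\ln n}\rceil$. Add one symbol that cycles through all states. For each $r$, add a symbol $s_r$ that sends every state to $r$. Make state $1$ both the initial state and the only accepting state.

The reset symbols make every state reachable at every positive length, and the cycle distinguishes any two states. The states are therefore the Myhill–Nerode classes.

For each $q$, choose a word $w_q$ of length $t-1$ that reaches $q$, and put $\alpha_\ell(q)=z_\ell(w_q)$. On the words $w_qa$, the layer and its affine readout form a transition module of order 2 for the original table. Theorem 1 applies. ∎

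### A.6 Proof of Corollary 1.2: Hidden Size of Recurrent Language Models

Use the automaton of A.5. In state $q$, give weight $\exp(1)$ to $s_q$ and weight $1$ to every other symbol, including the end-of-string symbol EOS. Normalize these weights. The process terminates almost surely, and every prefix has positive probability. A network with the same distribution on strings therefore has the same conditional distributions.

After a prefix that reaches $q$,

$$
\ln\frac{\Pr[s_r\mid\text{prefix}]}{\Pr[\mathrm{EOS}\mid\text{prefix}]}=\mathbb I[r=q].
$$

The left side is a difference of two logits, so it is affine in the hidden state. The Elman update $h_t=\sigma(Uh_{t-1}+\beta(a_t))$ has the form required by Corollary 1.1, which gives the bound. ∎

### A.7 Proof of Theorem 2: Linear Width for Small Alphabets

We may assume that $n$ is large in terms of $\varepsilon$.

**Reduction to disjoint sums.** It suffices to find vectors $w_1,\dots,w_N\in\mathbb R^n$, with $N=O_\varepsilon(n)$, such that each state $q$ has pairwise disjoint index sets $I_{q,1},\dots,I_{q,k}$ satisfying

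$$
\sum_{i\in I_{q,a}}w_i=e_{\delta(q,a)}.
$$

Indeed, put $\pi_i(q)=a$ if $i\in I_{q,a}$, and $\pi_i(q)=0$ if there is no such $a$. Then

$$
e_{\delta(q,a)}=\sum_i\mathbb I[a-\pi_i(q)=0]\,w_i.
$$

By (3), this is a module with $3N$ ReLUs or $2N$ threshold neurons.

**A plane gadget.** Let $p$ be prime. Place at most $p^2$ states at distinct points of $\mathbb F_p^2$, and set $e_x=0$ at unused points $x$. The gadget contains $-e_x$ for every point and $\sum_{x\in\Lambda}e_x$ for every line $\Lambda$, which is at most $3p^2$ vectors.

Fix a state $r$ in the plane. For a line through $r$, the vector of the line and the vectors of its other points sum to $e_r$. The $p+1$ lines through $r$ give $p+1$ disjoint representations of $e_r$.

**Assigning states to planes.** Let $\mu(q,r)=|\{a:\delta(q,a)=r\}|$. We treat each of the $O(1/\varepsilon)$ scales $s=1,n^{\varepsilon/2},n^{\varepsilon},\dots$ with $s\le k$ separately, using new vectors for each. Scale $s$ handles the pairs with

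$$
s\le\mu(q,r)<sn^{\varepsilon/2}.
$$

Each $q$ has at most $k/s$ targets $r$ at this scale.

Choose a prime $p\in[sn^{\varepsilon/2},2sn^{\varepsilon/2}]$. Place the states by a uniformly random injection into $\lceil n/p^2\rceil$ disjoint planes. Since $p\le2\sqrt n$, these planes have at most $5n$ points in total.

Put $j=\lceil3/\varepsilon\rceil$. The probability that some $q$ has at least $j$ of its targets at this scale in a single plane is at most

$$
n^2\left(\frac ks\cdot\frac{p^2}{n}\right)^j
\le n^2\big(4k^2n^{\varepsilon-1}\big)^j
\le n^2(4n^{-\varepsilon})^j<1.
$$

Fix a placement for which this does not occur, and take $j$ copies of the gadget of each plane. For a given $q$, assign each target $r$ at this scale its own copy. That copy supplies the required $\mu(q,r)\le p$ disjoint representations.

Each scale uses at most $15jn$ vectors, so $N=O(n/\varepsilon^2)$. ∎
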